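# Learning Lifted Action Models from Traces with Cyclic Dependencies and Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Gösgens, Jansen, and Geffner recently showed that STRIPS+ action models can be learned from traces that hide some of the action arguments and some or all of the predicates. Their theorem asks for a domain that is well-formed, strongly connected, and acyclic, and for traces annotated with state equalities. These conditions exclude models as simple as a pile of containers, however it is encoded. In this work, we remove all four. Given only a bound on the number of variables per schema and on the predicate arities, every STRIPS+ domain can be learned from plain positive traces, whichever predicates are observed, and the learned domain is sound after any amount of data. We also bound the number of traces. With $n$ action names and observed predicates, $2^{2^{\Theta(n)}}$ traces are sufficient and, in the worst case, necessary. For well-formed domains whose implicit arguments are bound through $O(n^2)$ hidden predicates, the number lies between $2^{\Omega(n^3)}$ and $2^{O(n^3\log n)}$, and it is polynomial if a small error is allowed. Without the prior bound, exact learning is impossible.

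## 1 Introduction

Lifted action models can now be learned from very little information. The SIFT algorithm recovers a STRIPS domain, predicates included, from action sequences (Gösgens, Jansen, and Geffner 2025). The SYNTH algorithm recovers missing action arguments when the states are visible (Jansen, Gösgens, and Geffner 2025). The SYNTH+ algorithm alternates between the two, so that predicates and arguments can both be missing (Gösgens, Jansen, and Geffner 2026).

The alternation, however, needs a place to start. A predicate is found after the arguments in its effects, and an argument is found after the predicates that bind it, so these dependencies must be acyclic. The hidden atoms must also be read off the traces. For this, the completeness theorem for SYNTH+ assumes that effects always change the state, that every state can be revisited, and that traces come with state equalities. It leaves open whether these conditions are needed for learning, and it gives no bound on the number of traces.

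In this work, we show that none of them is needed. The new algorithm, called MEET, tests whole candidate domains and merges those that survive into one STRIPS+ domain. The scheme itself is classical, and it applies here because of three facts that we prove:

- The number of hidden predicates need not be known, as two predicates with the same occurrences simulate any number of them.
- In a well-formed domain, the hidden predicates that bind no argument can be summarized together in $O(n^3\log n)$ bits.
- The trace sets of STRIPS+ domains are closed under intersection, even when the domains share observed predicates and disagree on how to update them.

The results concern what can be learned and from how many traces. MEET has not been implemented and is not meant to compete with SYNTH+ on benchmarks. Its candidates are many, but we show that every exact learner needs a comparable number of traces in the worst case.

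We begin with a preview, related work, and background. The algorithm comes next, followed by its properties, the lower bounds, and an example.

## 2 Preview

In the Pile domain, containers are put on a pile and taken off it, each at most once. The schemas are

| Action | Preconditions | Effects |
|---|---|---|
| $push(x)$ | $top(z_1)$ | $top(x),\ on(x,z_1),\ used(x),\ \neg top(z_1)$ |
| $pop()$ | $top(z_1),\ on(z_1,z_2)$ | $top(z_2),\ \neg top(z_1),\ \neg on(z_1,z_2)$ |
| $look(x)$ | $top(x)$ | none |

and the complement of each effect is a precondition too. The variables $z_i$ are implicit and no predicate is observed, so a trace looks like

$$push(o_1),\ push(o_2),\ pop(),\ look(o_1).$$

To learn $top$ one needs the argument $z_2$ of $pop$, and to find $z_2$ one needs $top$. The domain also has dead ends, because $used$ is never deleted. We will see that no acyclic domain has the same traces. MEET learns Pile, for any number of containers, given the bound 2 on variables and arities.

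## 3 Related Work

**Learning from actions.** LOCM learns lifted models from action sequences heuristically (Cresswell, McCluskey, and West 2013). SIFT does so with guarantees when all arguments are explicit. Bonet and Geffner (2020) use SAT to find a domain of bounded size that explains given complete state graphs. The closest result to ours is the theorem for SYNTH+ recalled in Section 4.3.

**Learning from states and actions.** SYNTH handles implicit arguments when the states are observed. Neural methods have recently been applied to state traces (Reiter, Gebler, and Geffner 2026) and to images (Xi, Gould, and Thiébaux 2026; Kikaj et al. 2026). Accepting only what all consistent hypotheses accept comes from version spaces (Mitchell 1982). It underlies safe action model learning with known predicates (Juba, Le, and Stern 2021; Aineto and Scala 2024).

**Learning from positive data.** Finite classes of languages are identifiable from positive data (Gold 1967), and our lower bounds use the tell-tale argument of Angluin (1980). Postponing expensive tests until more data has arrived is a device discussed by Pitt (1989). Corollary 12 applies the iterated intersection method of Lee, Mehrotra, and Zampetakis (2026).

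**Algebraic methods.** Treating a well-formed atom as a potential on a transition graph is standard in the theory of regions (Badouel, Bernardinello, and Darondeau 2015). Jansen and Pieterse (2016) sparsify constraints by writing them as low-degree polynomials. Lemma 6 adapts an argument of Fiorini, Macchia, and Pashkovich (2018), who use the nonnegativity of $h(h-1)$ on the integers and encode a face of a cone by a sum of generators.

## 4 Background

We fix the language and the traces, and recall the earlier theorem.

### 4.1 STRIPS+

The learner knows the *vocabulary*, that is, the action names and the fully observed predicates with their arities. We write $n$ for the number of these symbols. A domain may have any number of further *hidden* predicates, fluent or static. A state is a finite set of ground atoms.

A schema $a(x)$ has explicit arguments $x$, nonempty tuples $z_1,\dots,z_k$ of implicit arguments with $k\ge0$, and a precondition

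$$Q_1\wedge\dots\wedge Q_k\wedge R.$$

Each part is a conjunction of literals over variables, with equality allowed, and may have existential variables of its own. The *binding query* $Q_i$ can mention $x,z_1,\dots,z_i$, and $R$ can mention all the arguments. The variables of $z_i$ occur in positive atoms of $Q_i$ other than equalities, and likewise for each existential variable in its own part. Effects add and delete atoms over the arguments.

The action $a(o)$ is *applicable* in $s$ if, with $x=o$, each $Q_i$ in turn has exactly one solution for $z_i$, and $R$ then holds. The next state is $(s\setminus Del)\cup Add$. This is the usual STRIPS+ semantics wherever the queries determine their variables, and it makes ambiguous actions inapplicable elsewhere. Single variables $z_i$ give the stratified preconditions of SYNTH, while $k=1$ gives unstratified ones.

A domain is *well-formed* if the complement of every effect is a precondition literal. It is *strongly connected* if, in its instances, the initial state can be reached again from every reachable state. A *binding predicate* is a hidden predicate that occurs in a binding query.

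**Definition 1 (Width).** A domain has *width* at most $w$ if every schema has at most $w$ variables and every predicate has arity at most $w$.

The width is thus the largest arity in the STRIPS version of the domain. Throughout, $w$ is fixed and constants may depend on it. The variables of a schema are named from $v_1,\dots,v_w$.

### 4.2 Traces

A *trace* is a finite, weakly connected, directed multigraph. Its edges carry ground actions $a(o)$, and its nodes carry finite sets of observed atoms. It is *plain* if it is a path. Other graphs are the *extended* traces that result from state equalities. Objects that are never mentioned in a trace are unknown to the learner.

**Definition 2 (Equivalence).** A *run* of $\mathcal D$ on a trace assigns to each node a state with the given observed atoms, so that every edge is a transition of $\mathcal D$. The domain *accepts* the trace if a run exists, and $Tr(\mathcal D)$ is the set of accepted traces. Two domains are *equivalent* if they accept the same plain traces.

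Gösgens, Jansen, and Geffner (2026) also define equivalence as accepting the same traces. They detect rejection by finding a precondition that was deleted earlier, which presupposes that the implicit arguments are known. Runs avoid this presupposition and account for the observations as well.

An *instance* consists of an initial state and a finite set of objects for the explicit arguments. Its reachable state graph, with the hidden atoms erased from the labels, is an extended trace.

### 4.3 SYNTH+

The *dependency graph* has a vertex for each hidden predicate and for each $z_i$ of each schema. There is an edge from $p$ to $z_i$ if an effect on $p$ mentions $z_i$. There are edges from $z_i$ to the hidden predicates and earlier implicit arguments in $Q_i$. Following the examples of Gösgens, Jansen, and Geffner (2026), no edge from $p$ to $z_i$ is drawn for a *mutex delete*, which removes an atom $p(u,z_i)$ that is the whole query $Q_i$. The *rank* of an acyclic graph is the length of its longest path.

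Their Theorem 8 says that SYNTH+ learns an equivalent domain, from a suitable finite set of extended traces, when the hidden domain is well-formed, strongly connected, and acyclic with rank at most a given $d_{max}$.

## 5 MEET: Learning Without an Ordering

We first reduce the infinitely many domains of width $w$ to a finite family of candidates. We then show how candidates are merged and tested.

### 5.1 Features

A feature in SIFT records the effects on a predicate. Here it records the preconditions too.

**Definition 3 (Feature).** The *feature* of a hidden predicate $p$ consists of its arity $k$ and its set of occurrences. An occurrence of $p(v_{t_1},\dots,v_{t_k})$ is given by the action name, the place (some $Q_i$, $R$, or the effects), the sign, and the pattern $t\in\{1,\dots,w\}^k$. The *frame* of a domain is what remains of the schemas when hidden literals are erased, including the roles of the variables.

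There are $2^{O(n)}$ features and $2^{O(n^2)}$ frames. Predicates with the same feature can have different extensions, but two of them are enough.

**Lemma 4 (Two copies).** *Let $p_1,\dots,p_r$, $r>2$, have the same feature in $\mathcal D$, and let $\mathcal D'$ result from removing $p_3,\dots,p_r$. There are maps from the states of each domain to the states of the other that preserve observations and applicability and commute with the transitions. Hence $Tr(\mathcal D)=Tr(\mathcal D')$.*

*Proof.* From $\mathcal D$ to $\mathcal D'$, replace the extensions $(P_1,\dots,P_r)$ by $(\bigcap_j P_j,\bigcup_j P_j)$. In the other direction, replace $(P_1,P_2)$ by $(P_1,P_2,\dots,P_2)$. Both maps preserve the intersection and the union.

In each part of a precondition, these predicates occur in groups $\bigwedge_j p_j(u)$ or $\bigwedge_j\neg p_j(u)$, whose truth depends only on the intersection and the union. So each part has the same satisfying assignments before and after either map. An action applies the same operation $P\mapsto(P\setminus Del)\cup Add$ to all the extensions, and this operation commutes with intersection, union, and copying. ∎

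### 5.2 Well-Formed Features

Lemma 4 leaves doubly exponentially many domains. Well-formedness removes one exponential.

Fix a frame and an arity $k$. A feature over this frame is *passive* if it occurs in no binding query and the complement of each of its effects occurs in $R$. A *bound trace* is a trace in which each edge $e$ has an assignment $\sigma_e$ to all the arguments and to the existential variables of $R$. A passive feature $f$ *fits* a bound trace if finite sets of $f$-atoms can be placed at the nodes so that every edge respects the preconditions and effects on $f$.

A *letter* is a pair $\lambda=(a,J)$ of an action name and a set $J\subseteq\{1,\dots,w\}^k$. There are $O(n)$ letters. For each of them, a passive feature defines three numbers:

- $pos_\lambda$ is 1 if $a$ has a positive precondition with a pattern in $J$, and 0 otherwise.
- $neg_\lambda$ is defined in the same way for negative preconditions.
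- $chg_\lambda$ is the corresponding indicator for add effects minus the one for delete effects.

Let $\nu(f)\in\{-1,0,1\}^\Delta$ list the values of all monomials of degree at most three in these numbers. Then $\Delta=O(n^3)$.

**Lemma 5 (Cubic test).** *Every bound trace has a set of linear forms $\ell$ on $\mathbb R^\Delta$ such that, for each passive $f$, all the values $\ell(\nu(f))$ are nonnegative, and they are all zero iff $f$ fits the trace.*

*Proof.* Once the assignments are fixed, different ground atoms $f(o)$ are independent. Fix $o$. Give an edge $e$ with action name $a$ the letter $(a,J)$, where $J$ contains the patterns that $\sigma_e$ maps to $o$. Write $pos_e$, $neg_e$, $chg_e$ for the numbers of this letter.

By well-formedness, adding $f(o)$ on $e$ implies $neg_e=1$, and deleting it implies $pos_e=1$. So a map $h$ from the nodes to $\{0,1\}$ is a correct valuation of $f(o)$ iff every edge $e$, from $u$ to $u'$, satisfies

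$$h(u')=h(u)+chg_e,\qquad pos_e=1\Rightarrow h(u)=1,\qquad neg_e=1\Rightarrow h(u)=0.\tag{1}$$

For a walk $W$ that may traverse edges in either direction, let $chg(W)$ be the sum of the values $chg_e$, with a minus sign for backward steps. For an integer $j$, let

$$\varphi_e(j)=j(j-1)+neg_e\,j+pos_e\,(1-j).$$

Depending on $pos_e$ and $neg_e$, this equals $j(j-1)$, $j^2$, $(j-1)^2$, or $j^2-j+1$. It is therefore nonnegative, and it is zero iff $j\in\{0,1\}$ and $j$ meets the preconditions of $e$. Consider the expressions

$$chg(W_0)^2,\qquad pos_e\cdot\varphi_{e'}(1+chg(W)),\qquad neg_e\cdot\varphi_{e'}(chg(W)),\tag{2}$$

where $W_0$ is a closed walk, $e$ and $e'$ are edges, and $W$ is a possibly empty walk from the source of $e$ to the source of $e'$. Each is nonnegative. Each is also a polynomial of degree at most three whose coefficients do not depend on $f$, and so it is a linear form in $\nu(f)$. If $h$ satisfies (1), they all vanish.

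Conversely, suppose that they all vanish. If $pos_e=neg_e=0$ on every edge, then $chg_e=0$ on every edge and $h=0$ works. This case covers all but finitely many $o$, so the states will be finite.

Otherwise, choose $e$ with $pos_e=1$ or $neg_e=1$. Define $h(u)=1+chg(W)$ in the first case and $h(u)=chg(W)$ in the second, where $W$ is a walk from the source of $e$ to $u$. Closed walks have sum zero, so $h$ is well defined and satisfies the equation in (1). By (2), at the source of every edge, $h$ lies in $\{0,1\}$ and meets the preconditions. By well-formedness, it then lies in $\{0,1\}$ at every target too.

The forms (2), taken over all $o$, prove the lemma. ∎

For $\theta\in\mathbb Z^\Delta$, let $X_\theta$ be the set of passive features that receive a positive coefficient in some representation $\theta=\sum_f c_f\,\nu(f)$ with all $c_f\ge0$. This set can be computed by linear programming.

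**Lemma 6 (Closure).** *For every set $X$ of passive features there is $\theta\in\{-\Delta,\dots,\Delta\}^\Delta$ such that $X\subseteq X_\theta$, and every bound trace fitted by all of $X$ is fitted by all of $X_\theta$.*

*Proof.* Choose $Y\subseteq X$ whose vectors form a basis for the span of $\nu(X)$, and let $\theta=\sum_{f\in Y}\nu(f)$. Since $|Y|\le\Delta$, the entries are in range. For $g\in X$, write $\nu(g)=\sum_{f\in Y}c_f\,\nu(f)$. Then

$$\theta=\epsilon\,\nu(g)+\sum_{f\in Y}(1-\epsilon c_f)\,\nu(f)$$

has positive coefficients for small $\epsilon>0$. Hence $g\in X_\theta$.

If all of $X$ fits a bound trace, then $\ell(\theta)=0$ for each form $\ell$ of Lemma 5. Any nonnegative representation of $\theta$ expresses $\ell(\theta)$ as a sum of nonnegative terms. Thus $\ell(\nu(g))=0$ for every $g\in X_\theta$. ∎

### 5.3 Candidates

**Definition 7 (Candidates).** The family $\mathcal C_w$ contains, up to renaming, all domains of width at most $w$ with at most two hidden predicates per feature. The family $\mathcal C_{w,b}$ contains the domains of width at most $w$ made of a frame, at most $b$ hidden predicates with arbitrary features, and, for each arity $k\le w$, two predicates for every feature in one set $X_\theta$ with $\theta\in\{-\Delta,\dots,\Delta\}^\Delta$.

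Counting the choices gives

$$|\mathcal C_w|\le 2^{2^{O(n)}},\qquad|\mathcal C_{w,b}|\le2^{O(n^3\log n+bn)}.\tag{3}$$

Both families can be written out within the same time bounds.

**Lemma 8 (Representative).** *Every domain $\mathcal D$ of width at most $w$ has a candidate $\mathcal D^*\in\mathcal C_w$ with $Tr(\mathcal D^*)=Tr(\mathcal D)$. If $\mathcal D$ is well-formed and has at most $b$ binding predicates, it has one in $\mathcal C_{w,b}$. In both cases, every run $\rho$ of $\mathcal D$ yields a run $\rho^*$ of $\mathcal D^*$ such that, at each node $u$, the actions applicable in $\rho^*(u)$ are applicable in $\rho(u)$.*

*Proof.* For the first case, apply Lemma 4 to each feature.

For the second, do the same. The non-binding hidden predicates of each arity now have a set $X$ of passive features. Take $\theta$ from Lemma 6, and add predicates until each feature of $X_\theta$ has two. A run of the smaller domain gives a bound trace fitted by $X$. This trace is fitted by $X_\theta$, so the run extends to the new predicates. These occur only in $R$ and in the effects, so erasing them turns every transition of the larger domain into a transition of the smaller one. ∎

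### 5.4 Products

If no predicate is observed, domains are merged by putting their schemas side by side. Otherwise they must also be forced to agree on the next observation. This is a disjunctive condition, which we express through the uniqueness of bindings.

**Lemma 9 (Product).** *Given domains $\mathcal D_1,\dots,\mathcal D_m$ of width at most $w$ over one vocabulary, with disjoint hidden predicates, one can build in polynomial time a STRIPS+ domain $\Pi$ such that:*

1. *every transition of $\Pi$ restricts to a transition of each $\mathcal D_i$;*
2. *any runs of $\mathcal D_1,\dots,\mathcal D_m$ on a common trace extend to a run of $\Pi$.*

*In particular, $Tr(\Pi)=\bigcap_iTr(\mathcal D_i)$.*

*Proof.* For each action $a(x)$, rename the non-explicit variables apart. Take the binding queries of all the domains, the conjunction of their parts $R$, all their hidden effects, and the observed effects of $\mathcal D_1$. It remains to enforce that $\mathcal D_1$ and each $\mathcal D_i$ produce the same observed atoms.

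*The conditions.* Let $v$ list the at most $2w$ arguments of $a$ in these two domains. Let $E(v)$ range over the satisfiable conjunctions that say, for each pair of these variables, whether they are equal. Let $\alpha(v)$ range over the observed effect atoms of the two schemas.

Given $E$, each schema either makes $\alpha$ true, makes it false, or leaves it alone. If the two behave alike, they agree on $\alpha$. If they set opposite values, they disagree. If only one sets a value, they agree iff $\alpha$ already has that value. Agreement is thus a conjunction of conditions of the forms

$$E\Rightarrow\mathit{false},\qquad E\wedge\neg\alpha\Rightarrow\mathit{false},\qquad E\Rightarrow\neg\alpha.$$

For nullary $\alpha$, the requirement does not depend on $E$, and we put it into $R$ as a literal or as a contradictory pair of literals. For other $\alpha$, we replace *false* by $\neg q(v)$, where $q$ is a new static predicate and $q(v)$ is added to $R$. Each remaining condition now reads $\gamma(v)\Rightarrow\neg\beta(v)$, with $\gamma$ equal to $E$ or $E\wedge\neg\alpha$, and $\beta$ an atom of positive arity.

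*The encoding.* For each such condition, introduce a static hidden predicate $S$ and a tuple $v'$ of implicit arguments with binding query

$$S(v,v')\wedge\gamma(v'),$$

and add $S(v,v)\wedge\neg\beta(v')$ to $R$. Suppose that the action is applicable and $\gamma(v)$ holds. Then $v'=v$ solves the query, so it is the only solution and $\neg\beta(v)$ holds. This proves claim 1.

For claim 2, take the union of the given runs. They share their observations, so the conditions hold on every edge once $q$ is made true exactly on the values $o$ that $v$ takes on $a$-edges. Choose a tuple $o^*$ of fresh objects that satisfies $E$. Then $\gamma(o^*)$ and $\neg\beta(o^*)$ hold at every node.

The truth of $\gamma(o)$ is the same on all $a$-edges with $v=o$. Indeed, $E$ does not depend on the state, and $E\wedge\neg\alpha$ is false on all these edges by agreement. Put $(o,o)$ in $S$ for every value $o$, and also $(o,o^*)$ when $\gamma(o)$ is false. On each edge the query then has exactly one solution, which is $o$ if $\gamma(o)$ holds and $o^*$ otherwise. This solution satisfies $\neg\beta$. ∎

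### 5.5 MEET

**Lemma 10 (Test).** *For a domain $\mathcal D$ of width at most $w$ and a trace $\tau$, one can build in polynomial time a propositional formula that is satisfiable iff $\tau\in Tr(\mathcal D)$.*

*Proof.* Given a run, choose satisfying values for all the variables on every edge. Let $O$ contain these values and the objects of $\tau$, and erase all atoms that mention an object outside $O$. The observations and the chosen solutions survive. No query gains a solution: its new variables occur in positive atoms and so take values in $O$, where nothing has changed. The result is again a run.

It therefore suffices to consider the objects of $\tau$ and $w$ further objects per edge. Use one proposition for each node and ground atom. The conditions on an edge are first-order with $O(w)$ nested variables, so their grounding has polynomial size. ∎

> **Algorithm 1: MEET**
>
> **Input:** list of traces $T$, candidate family $\mathcal C$, budget $B$
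> **Output:** STRIPS+ domain $\mathcal D_T$
>
> 1. For each candidate in $\mathcal C$ and each trace in $T$, run a fixed complete deterministic SAT solver on the formula of Lemma 10 for at most $B$ steps.
> 2. Discard every candidate with a formula that was proved unsatisfiable.
> 3. Return the product of the remaining candidates.

As with SYNTH+, the output can have more predicates and implicit arguments than the hidden domain.

## 6 Properties

### 6.1 MEET Properties

The main theorem allows any set $L$ of traces from which the data is drawn. It may contain all plain traces of the hidden domain, or only those of its intended instances, or the state graphs of these instances. We write $\|T\|$ for the total size of $T$.

**Theorem 11 (MEET).** *Let $\mathcal D$ be any STRIPS+ domain of width at most $w$, with any set of observed predicates, and let $L\subseteq Tr(\mathcal D)$. Run MEET on a list $T$ of traces from $L$, in one of two ways:*

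- *with $\mathcal C_w$, in which case let $K=2^{2^{O(n)}}$;*
- *with $\mathcal C_{w,b}$, if $\mathcal D$ is well-formed and has at most $b$ binding predicates, in which case let $K=2^{O(n^3\log n+bn)}$.*

*Then the following hold.*

1. ***Soundness.*** *For all $T$ and $B$, $Tr(\mathcal D_T)\subseteq Tr(\mathcal D)$.*
2. ***Completeness.*** *There are a set $T_0\subseteq L$ of at most $K$ traces and a number $B_0$ such that $L\subseteq Tr(\mathcal D_T)$ whenever $T$ contains $T_0$ and $B\ge B_0$. If $L$ is the set of plain traces of $\mathcal D$, then $\mathcal D_T$ is equivalent to $\mathcal D$.*
3. ***Instances.*** *For such $T$ and $B$, every instance of $\mathcal D$ whose state graph is in $L$ has a corresponding instance of $\mathcal D_T$ with exactly the same applicable action sequences and observations.*
4. ***Time.*** *The running time is polynomial in $K$, $\|T\|$, and $B$.*

*Proof.* Let $K$ be the bound in (3). The candidate $\mathcal D^*$ of Lemma 8 accepts all of $L$, so it is never discarded. Lemma 9 gives claim 1.

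For each candidate that rejects some trace of $L$, put one such trace in $T_0$. Let $B_0$ be the longest time that the solver needs on the finitely many corresponding formulas. If $T$ contains $T_0$ and $B\ge B_0$, the survivors are exactly the candidates that accept all of $L$. By Lemma 9, their product accepts all of $L$. Together with claim 1, this gives claim 2.

For claim 3, the states of the instance form a run $\rho$ on its state graph. Take $\rho^*$ from Lemma 8 and any run of each other survivor, and extend them to a run $\hat\rho$ of $\mathcal D_T$. Start $\mathcal D_T$ in the state that $\hat\rho$ assigns to the root, with the same objects for explicit arguments. Every edge of the graph is a transition between the assigned states. Conversely, an action applicable in $\hat\rho(u)$ is applicable in $\rho^*(u)$ and hence in $\rho(u)$, so it labels an edge leaving $u$. Induction on the length of the action sequence gives the claim.

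Claim 4 follows from the enumeration of the candidates and Lemmas 9 and 10. ∎

When each implicit argument is bound by one hidden atom, as with the mutex features of SYNTH+, we have $b\le wn$. For well-formed domains the bound is then $2^{O(n^3\log n)}$.

With $B=\infty$, the traces $T_0$ suffice as they are. With $B=\|T\|$, MEET runs in time polynomial in the data for a fixed vocabulary, but it may need more data before the budget reaches $B_0$. Either way, it converges on every stream that eventually presents each trace of $L$.

Theorem 11 drops the three structural assumptions of the SYNTH+ theorem, and claim 2 needs no state equalities. Locally observed predicates can be treated as hidden, which gives equivalence on action traces without any condition on key predicates.

The prior bound is now on the width instead of the rank. This loses no domain learned by SYNTH+. Its proof uses the fact that only finitely many queries arise in $d_{max}$ iterations, and their number bounds the width of the equivalent domain that it returns. Theorem 13 shows that a bound on the rank would not be enough in our setting.

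### 6.2 Random Traces

If a small error is allowed, the number of traces depends only on $\log K$. Let $\mu$ be a distribution on $Tr(\mathcal D)$. Let $\mu'$ be any distribution on test traces, executable or not, such as a random walk followed by a random action.

**Corollary 12.** *From $N=O((\log K+\log(1/\delta))/\epsilon^2)$ samples of $\mu$ and $N$ unlabeled samples of $\mu'$, one can compute a STRIPS+ domain with the following properties, with probability at least $1-\delta$. The traces it rejects have $\mu$-probability at most $\epsilon$. The traces outside $Tr(\mathcal D)$ that it accepts have $\mu'$-probability at most $\epsilon$.*

*Proof.* Call a candidate consistent if it accepts all the $\mu$-samples, and start a list with any consistent candidate. While some consistent candidate rejects more than $\epsilon N/2$ of the $\mu'$-samples accepted by the whole list, append it. The list ends with at most $3/\epsilon$ members. Return its product.

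On the samples, this product makes no error of the first kind. It makes at most $\epsilon N/2$ errors of the second kind, since otherwise $\mathcal D^*$ could be appended. A fixed list with a true error above $\epsilon$ of either kind has such a record with probability at most $e^{-\epsilon N/8}$, by the Chernoff bound. A union bound over at most $(K+1)^{3/\epsilon}$ lists completes the proof. ∎

For well-formed domains and constant $\delta$, this is $O((n^3\log n+bn)/\epsilon^2)$ traces, independently of the number of objects and of the trace lengths.

### 6.3 Lower Bounds

A learner *identifies* a class if each domain $\mathcal D$ in it has a finite set $T_{\mathcal D}$ of plain traces with the following property. On every sufficiently long list of plain traces of $\mathcal D$ that contains $T_{\mathcal D}$, the learner returns a domain equivalent to $\mathcal D$. Theorem 11 provides identification in this sense.

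**Theorem 13 (Lower bounds).** *The following hold with no observed predicates.*

1. *No learner identifies the well-formed, strongly connected, acyclic domains of rank at most 1 and unbounded width.*
2. *For suitable vocabularies of size $n$, any learner that identifies the domains of width at most 2 has $|T_{\mathcal D}|\ge2^{2^{\Omega(n)}}$ for some $\mathcal D$. For the well-formed ones with at most two binding predicates, the bound is $2^{\Omega(n^3)}$.*
3. *For no learner that identifies the well-formed domains of width at most 2 are the lengths of the traces in $T_{\mathcal D}$ bounded by a computable function of $n$.*

*Proof.* We use the following observation.

$(*)$ If $\mathcal D$ and $\mathcal D'$ are in the class and $\mathcal D'$ accepts a proper subset of the plain traces of $\mathcal D$, then $\mathcal D'$ rejects a member of $T_{\mathcal D}$.

Otherwise, a long list made of $T_{\mathcal D}\cup T_{\mathcal D'}$ would force an output equivalent to both domains.

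We also encode finite-valued variables by one nullary predicate per value. An action that reads or changes such a variable requires the expected predicate to be true and the others false.

*Claim 1.* Let $\mathcal D$ have one action $a(x)$ with no preconditions or effects. Let $\mathcal D_k$ add the precondition $U(x)$ and implicit arguments $z_1,\dots,z_k$, where

$$Q_i=U(z_i)\wedge Z_i(z_i)\wedge\bigwedge_{j<i}\neg Z_j(z_i)$$

and the atom $Z_k(z_k)$ is omitted. The queries partition $U$, so applicability forces $|U|=k$. Hence $\mathcal D_k$ accepts exactly the sequences that mention at most $k$ objects. All these domains are in the class, and for large $k$, $\mathcal D_k$ accepts all of $T_{\mathcal D}$. This contradicts $(*)$.

*Claim 2.* Let $I=\{1,\dots,m\}^r$. A *complete sequence* begins with $start$, has one round for each $i\in I$ in lexicographic order, and finishes with $end$. Round $i$ is

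$$open(o_i),\ digit_{1,i_1},\ \dots,\ digit_{r-1,i_{r-1}},\ digit_{r,i_r,\beta_i},$$

where the objects $o_i$ are distinct and the bits $\beta_i$ are arbitrary. Consecutive rounds are separated by an increment action, which raises one digit of a counter and resets the later digits from $m$ to 1.

A well-formed domain $\mathcal D$ with $O(rm)$ actions enforces this order through a program counter and $r$ digit variables. The action $start$ requires all digits to be 1, and $end$ requires them all to be $m$. The action $open(x)$ adds $used(x)$ and $cur(x)$. Each $digit$ action binds $u$ by the query $cur(u)$, and the last one in a round deletes $cur(u)$. The plain traces of $\mathcal D$ are exactly the contiguous parts of complete sequences.

For each $S:I\to\{0,1\}$, we extend $\mathcal D$ to a domain $\mathcal D_S$. Every action binds $z$ by a query $c(z)$ on a hidden static predicate. The action $start$ requires $\neg used(z)$, and $end$ requires $used(z)$. In a run on a complete sequence, $z$ is therefore the object of exactly one round, and any round can be chosen. We now add predicates $f_j$, $j\in I$, so that the chosen round $i$ fails iff $\beta_i=S(i)$, while the other rounds can always be executed.

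*General case.* Take $m=2$ and unary $f_j$.

- $open$ deletes every $f_j(z)$.
- For $l<r$, $digit_{l,k}$ adds $f_j(z)$ for all $j$ with $j_l\neq k$.
- $digit_{r,k,\beta}$ requires $f_j(u)$ for all $j$ with $j_r=k$ and $S(j)=\beta$.

For $u\ne z$, the atoms $f_j(u)$ never change and can all be true. Before the last action of the chosen round $i$, $f_j(z)$ is false iff $j$ agrees with $i$ on the first $r-1$ digits. That action thus fails iff $S(i)=\beta_i$.

*Well-formed case.* Take $r=3$ and binary $f_j$, with the complements of the following effects as preconditions.

- $digit_{1,j_1}$ adds $f_j(u,u)$.
- Every $digit_{2,k}$ with $k\ne j_2$ deletes $f_j(u,z)$.
- $digit_{3,j_3,S(j)}$ adds $f_j(z,u)$.

For $u\neq z$, these three atoms are distinct and each is touched at most once in the whole sequence, so suitable initial values exist. In the chosen round $i$, the atom $f_j(z,z)$ undergoes a subsequence of add, delete, add. This is impossible iff both adds occur without the delete, that is, iff $j=i$ and $\beta_i=S(i)$.

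In both cases, $\mathcal D_S$ accepts only traces of $\mathcal D$, and it rejects a complete sequence iff the bits of that sequence equal $S$. Every plain trace of $\mathcal D$ lies within some complete sequence, so at most one $\mathcal D_S$ rejects it. By $(*)$, $|T_{\mathcal D}|\ge2^{m^r}$. Taking $r=\Theta(n)$ in the first case and $m=\Theta(n)$ in the second gives the bounds.

*Claim 3.* Given a deterministic two-counter machine, build a domain with a control variable, one action per transition, and actions $start$ and $halt$. Nothing can precede $start$ or follow $halt$. Counter $i$ is the object $z$ bound by $reg_i(z)$, and $zero$ and $next$ are static.

- $start$ and the zero tests require $zero(z)$ for the counters concerned.
- An increment binds $z'$ by $next(z,z')$ and requires $\neg zero(z')$.
- A decrement binds $z'$ by $next(z',z)$ and requires $\neg zero(z)$.

Increments and decrements move $reg_i$ from $z$ to $z'$, with the preconditions needed for well-formedness.

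By induction, after $start$, a counter with value $k$ sits at the end of a $next$-chain $o_0,\dots,o_k$ in which only $o_0$ satisfies $zero$. For decrements, this uses the uniqueness of $z'$. A trace from $start$ to $halt$ is therefore the halting computation from zero counters. Conversely, that computation is accepted, using a long enough chain.

Now add a static nullary atom that $start$ requires true and $halt$ requires false. This removes exactly the traces that contain both actions. By $(*)$, if the machine halts, $T_{\mathcal D}$ contains its whole computation. A computable bound on the length would thus decide halting, which is impossible (Minsky 1967). ∎

Claim 1 does not conflict with the SYNTH+ theorem, whose proof takes every hidden atom to be added or deleted along some path. Claim 3 explains why Theorem 11 counts traces and not steps.

## 7 Example

The Pile domain is well-formed, has width 2, and has the two binding predicates $top$ and $on$. MEET therefore learns it with $\mathcal C_{2,2}$ from plain action traces. Its cycle cannot be removed by choosing another encoding.

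**Proposition 14.** *With no observed predicates, no acyclic domain is equivalent to Pile.*

*Proof.* Take an acyclic domain of rank $d$, and apply one ground action $d+2$ times, passing through states $s_0,\dots,s_{d+2}$. Let the height of a vertex of the dependency graph be the length of the longest path leaving it. We show by induction that a vertex of height $h$ has a constant value from time $h+1$ on.

An implicit argument is a function of the explicit arguments and of vertices of smaller height, so the claim holds for it. For a predicate, a mutex delete amounts to removing all atoms $p(u,\cdot)$. All the other variables in its effects are constant from time $h$ on. From then on, each step removes one fixed set of atoms and adds another. This operation is idempotent, so the extension is constant from time $h+1$ on.

It follows that $s_{d+1}=s_{d+2}$. Now consider the traces

$$push(o_0),\dots,push(o_{d+2}),\ pop()^j,\ look(o_0)$$

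with distinct objects. If the acyclic domain accepts the trace with $j=d+2$, it also accepts the one with $j=d+1$. Pile accepts the first. It rejects the second from every initial state, because uniqueness of the bindings leaves $top(o_1)$ as the only $top$ atom after $d+1$ pops. ∎

## 8 Conclusions

Acyclicity, strong connectivity, well-formedness, and state equalities are not needed for learning STRIPS+ domains from positive traces. A bound on the width is enough, and it cannot be dropped. For unrestricted domains of fixed width, the worst-case number of traces is $2^{2^{\Theta(n)}}$. For well-formed domains with $O(n^2)$ binding predicates, it is singly exponential, and a factor $\log n$ in the exponent separates our upper and lower bounds. Closing this gap is one open problem. Another is to make the approach practical, for instance by letting SYNTH+ handle the acyclic part of a domain and testing candidates only for the cycles.

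## References

Aineto, D., and Scala, E. 2024. Action model learning with guarantees. In *Proc. KR*.

Angluin, D. 1980. Inductive inference of formal languages from positive data. *Information and Control* 45.

Badouel, E.; Bernardinello, L.; and Darondeau, P. 2015. *Petri Net Synthesis*. Springer.

Bonet, B., and Geffner, H. 2020. Learning first-order symbolic representations for planning from the structure of the state space. In *Proc. ECAI*.

Cresswell, S.; McCluskey, T.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowledge Engineering Review* 28.

Fiorini, S.; Macchia, M.; and Pashkovich, K. 2018. Bounds on the number of 2-level polytopes, cones and configurations. arXiv:1806.06011.

Gold, E. M. 1967. Language identification in the limit. *Information and Control* 10.

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: A simple, general, and scalable solution. In *Proc. ICAPS*. arXiv:2411.14995.

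Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. In *Proc. KR*. arXiv:2605.18627.

Jansen, B. M. P., and Pieterse, A. 2016. Optimal sparsification for some binary CSPs using low-degree polynomials. arXiv:1606.03233.

Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. In *Proc. KR*. arXiv:2508.21449.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. In *Proc. KR*.

Kikaj, A.; De Smet, L.; Marra, G.; and De Raedt, L. 2026. Neurosymbolic action model learning under partial observability. arXiv:2609.25766.

Lee, J. H.; Mehrotra, A.; and Zampetakis, M. 2026. Smoothed analysis of learning from positive samples. In *Proc. STOC*. arXiv:2504.10428.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

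Mitchell, T. 1982. Generalization as search. *Artificial Intelligence* 18.

Pitt, L. 1989. Inductive inference, DFAs, and computational complexity. In *Proc. Analogical and Inductive Inference*.

Reiter, J.; Gebler, J. E.; and Geffner, H. 2026. Differentiable learning of lifted action schemas for classical planning. arXiv:2605.13282.

Xi, K.; Gould, S.; and Thiébaux, S. 2026. Learning lifted action models from unsupervised visual traces. arXiv:2604.19043.
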